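# Finite-Sample Prediction Intervals for Censored Times Cost the Discrepancy of the Censoring Model, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals for a restricted time to event are usually calibrated by Inverse Probability Censoring Weighting (IPCW), and their coverage is then only asymptotic. We determine how much length must be added to obtain coverage at every sample size when the censoring law is unknown and depends on the covariates. We assume that censoring is conditionally independent and that, at each time, the time derivative of the censoring weight belongs to a known bounded class $\mathcal H$ of functions of the covariates. For every such class, we construct a randomized interval with marginal coverage at least $1-\alpha$ for all sample sizes, predictors and event time distributions. When the residual has a regular density near its quantile, the minimax excess of expected length over the oracle interval is $\mathrm{disc}_n(\mathcal H)/n$ up to logarithmic factors, where $\mathrm{disc}_n$ is the combinatorial discrepancy. The lower bound holds for all valid prediction sets. In fixed dimension $d$, and again up to logarithmic factors, the excess is $1/n$ for bounded Cox models and $n^{-\min(1,s/d)}$ for $s$-Hölder classes. We also obtain finite-sample confidence intervals for the mean squared error and a finite-sample test of variable importance.

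## 1 Introduction

In survival analysis, an estimator of the restricted mean survival time (RMST) predicts the time to event, truncated at a horizon $\tau$. Cwiling, Perduca and Bouaziz (2023) proposed three tools to evaluate such a prediction from right-censored data: an estimator of the mean squared error, a split conformal interval, and a test of variable importance. They pointed out two limitations. Estimating the censoring weights removes the finite-sample guarantee of conformal prediction, and their test requires censoring to be independent of the covariates.

The first limitation is common in this literature. The lower prediction bounds of Candès et al. (2023) and Gui et al. (2024) use observed censoring times, and their guarantees deteriorate when the censoring law is estimated. For general right censoring, recent guarantees are asymptotic or involve the unknown error of a nuisance estimator (see Sesia and Svetnik, 2025; Farina et al., 2025; Si and Qiu, 2026; Yang and Zhao, 2026). The standard bound subtracts from the coverage a multiple of the $L^1$ error of the weights (see Lei and Candès, 2021). In the worst case, this error is at least of order $n^{-1/2}$ in a Cox model and $n^{-s/(2s+d)}$ in a Hölder model. Doubly robust bounds improve on it when the event time distribution can also be estimated well.

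Two results on covariate shift are close to our question. Useful finite-sample guarantees are impossible if the shift is unrestricted (see Qiu et al., 2023), and they are available if it lies in a finite-dimensional linear space (see Gibbs et al., 2025). The second result does not apply to censoring weights, which depend on the outcome. To our knowledge, the optimal cost of finite-sample validity over general classes of weights was not known in either setting.

In this work we determine this cost, up to logarithmic factors, for every model in which the time derivative of the weight ranges over a given bounded class $\mathcal H$. The cost is measured by the excess length under regular residual distributions. It is governed by the discrepancy of $\mathcal H$, which describes how evenly a set of subjects can be divided into two groups with respect to all functions in $\mathcal H$. It can be much smaller than the estimation error of the weights, because marginal coverage is an average over the calibration sample and is therefore mainly affected by bias. Our method never estimates the weights. It cancels their effect with a chain of balancing steps and computes a bound on what remains.

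Section 2 gives the notations. Sections 3, 4 and 5 treat the performance criterion, prediction intervals and variable importance. The main result is Theorem 3. Examples are given in Section 6 and proofs in Section 8.

## 2 Notations and assumptions

Let $T^*$ be the event time, $C$ the censoring time and $Z$ a covariate in a Borel set $\mathcal Z\subset\mathbb R^d$. We observe $n$ i.i.d. copies of $(T^*\wedge C,\mathbf 1\{T^*\le C\},Z)$ and assume that $T^*$ and $C$ are independent given $Z$. We write
$$U=T^*\wedge\tau,\qquad X=U\wedge C .$$
A subject is *complete* if $C\ge U$, *censored* otherwise, and *at risk* at time $t$ if $X\ge t$. The law $P$ of $(U,Z)$ is arbitrary.

Let $\mathcal H$ be a class of nonnegative measurable functions on $\mathcal Z$ that contains $0$, with $L=\sup_{f\in\mathcal H}\sup_z f(z)\in(0,\infty)$. For measurability, we assume that some countable subclass is dense in $\mathcal H$ on every finite set of points. The censoring model $\mathcal G(\mathcal H)$ consists of the conditional distribution functions $G$ of $C$ such that
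$$w(t\mid z):=\frac1{1-G(t\mid z)}=1+\int_0^t v_u(z)\,du,\qquad t\le\tau,\tag{1}$$
where $v$ is jointly measurable and $v_u\in\mathcal H$ for every $u$. The dependence on $u$ is otherwise unrestricted. The weights are at most $W=1+L\tau$, and the censoring hazard is $v/w\le L$.

The *discrepancy* of $\mathcal H$ is
$$\mathrm{disc}_n=\max_{p\le n}\ \sup_{z_1,\dots,z_p}\ \min_{\sigma\in\{-1,1\}^p}\ \sup_{f\in\mathcal H}\Big|\sum_{j=1}^p\sigma_jf(z_j)\Big| .$$

The predictor $\hat\mu:\mathcal Z\to[0,\tau]$ is trained on independent data and is regarded as fixed. Its residual is $R=|U-\hat\mu(Z)|$, with distribution function $F_R$. We say that $(P,\hat\mu)$ is *$A$-regular* if $F_R$ is continuous and there is a $q^*$ such that $F_R(q^*)=1-\alpha$ and, on $[q^*-1/A,q^*+1/A]$, the derivative $F_R'$ exists, is at least $1/A$ and is $A$-Lipschitz. The *oracle interval* is $\hat\mu(Z)\pm q^*$. It is the interval that IPCW split conformal prediction aims to estimate.

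In bounds, $c$ and $C$ denote positive constants that depend only on $\alpha,\tau,L,A$. Statements involving $\log n$ are for $n\ge2$.

## 3 Performance criterion without estimated weights

Let $y:[0,\tau]\times\mathcal Z\to[0,1]$ be a loss and let $\theta=\mathbb E\,y(U,Z)$. The choice $y(u,z)=(u-\hat\mu(z))^2/\tau^2$ gives the rescaled mean squared error.

Put $a_i=y(U_i,Z_i)$ for complete subjects and $a_i=0$ otherwise. By (1), the IPCW sum with the true weights is
$$\sum_i a_i+\int_0^\tau\sum_{i:X_i\ge t}a_i\,v_t(Z_i)\,dt .$$
The inner sum is unknown. We match it, for all possible $v_t$ at once, by a weighted sum over the subjects at risk in a second fold. The integral of this new sum is the compensator of an IPCW sum over the *censored* subjects of the second fold. That sum has the same form as the original one, so the step can be repeated. Each repetition adds an ordered time integral, and the remainder decays factorially.

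**Algorithm 1: Chained balancing**

*Input:* a loss $y$ and disjoint folds $\mathcal I_0,\dots,\mathcal I_K$ of size $N$, with $K\ge1$. Set $\eta=1/(2K)$.

1. For $i\in\mathcal I_0$, set $a_i=y(U_i,Z_i)$ if $i$ is complete and $a_i=0$ otherwise.
2. For $k=1,\dots,K$:
   - For each $t\in(0,\tau]$, choose coefficients $\gamma_j(t)$, indexed by the subjects of $\mathcal I_k$ at risk at $t$, that minimize
   $$e_k(t)=\sup_{f\in\mathcal H}\Big|\sum_{i\in\mathcal I_{k-1}:X_i\ge t}a_if(Z_i)-\sum_{j\in\mathcal I_k:X_j\ge t}\gamma_j(t)f(Z_j)\Big|$$
   subject to
   $$\max_j|\gamma_j(t)|\le(1+\eta)^{2k},\qquad \sum_j|\gamma_j(t)|\le(1+\eta)\sum_{i\in\mathcal I_{k-1}:X_i\ge t}|a_i| .$$
   Take the minimizer of smallest Euclidean norm.
   - For $j\in\mathcal I_k$, set $a_j=\gamma_j(X_j)$ if $j$ is censored and $a_j=0$ otherwise.
3. Return
$$\hat\theta=\frac1N\sum_{k=0}^K\sum_{i\in\mathcal I_k}a_i,\qquad \hat B=\frac1N\Big(\sum_{k=1}^K\int_0^\tau e_k(t)\,dt+L\tau\sum_{i\in\mathcal I_K}|a_i|\Big).$$

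The risk sets change only at observed times, so each $k$ requires at most $2N+1$ convex programs. Define
$$\zeta(x)=W\Big(\sqrt{8(K+1)x/N}+2x/N\Big).$$

**Theorem 1.** *Let $P$ be arbitrary and $G\in\mathcal G(\mathcal H)$. There is a random variable $\xi$ such that, almost surely,*
$$|\hat\theta-\theta-\xi|\le\hat B,\tag{2}$$
*with $\mathbb E\xi=0$, $\mathbb E\xi^2\le4W^2(K+1)/N$ and $\mathbb P(|\xi|>\zeta(x))\le2e^{-x}$ for all $x>0$. If $K=\lceil\log_2n\rceil$ and $N=\lfloor n/(K+1)\rfloor$, then*
$$|\mathbb E\hat\theta-\theta|\le\mathbb E\hat B\le C\,\frac{\mathrm{disc}_n\log^7n}{n}.$$

In particular, $\hat\theta\pm\{\hat B+\zeta(\log(2/\alpha))\}$ is a confidence interval of level at least $1-\alpha$ at every sample size.

**Remark 1.** Minimizing a worst-case imbalance and reporting it as a bias bound is a known principle (see Hirshberg and Wager, 2021; Armstrong and Kolesár, 2021). There it is applied to a class of outcome regressions, whereas our outcome law is unrestricted. The use of censoring martingales goes back to Robins and Rotnitzky (1992), and Newey and Robins (2018) use separate folds to reduce bias.

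## 4 Prediction intervals

### 4.1 A calibration algorithm with finite-sample coverage

Let $y_q(u,z)=\mathbf 1\{|u-\hat\mu(z)|>q\}$, whose mean is the miscoverage $m(q)=\mathbb P(R>q)$. Inverting an estimate of $m$ is a nonlinear operation and could reintroduce bias. We instead bracket the quantile by two nearby thresholds and randomize between them. The miscoverage is affine in the randomization probability, which we tune by stochastic approximation.

**Algorithm 2: Calibration by chained balancing**

*Input:* a level $\alpha\in(0,1)$, an integer $K\ge1$ and a tolerance $\Delta>0$. Set
$$N=\Big\lfloor\frac{n}{(K+1)(K+2)}\Big\rfloor,\qquad \alpha'=\alpha-\frac2n,\qquad \zeta_n=\zeta(\log(2n^4)).$$
To *stop* means to return $\hat q=\tau$.

1. Stop unless $N\ge1$ and $\zeta_n\le\Delta\le\alpha'$. Form $K+2$ disjoint batches, each made of $K+1$ folds of size $N$.
2. Let $\mathcal Q$ be the set of residuals of the complete subjects in the first batch. For each $q\in\mathcal Q$, apply Algorithm 1 to $y_q$ on the second batch, obtaining $(\hat\theta_q,\hat B_q)$. Select $q_+,q_-\in\mathcal Q$ such that
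$$\hat B_{q_\pm}\le\Delta,\qquad|\hat\theta_{q_\pm}-(\alpha'\mp15\Delta)|\le3\Delta .$$
Stop if this is impossible.
3. Set $p=1$. On each of the $K$ remaining batches in turn, apply Algorithm 1 to $p\,y_{q_+}+(1-p)\,y_{q_-}$ and update
$$p\leftarrow\max\Big\{0,\ p+\frac{\hat\theta+\hat B-\alpha'}{40\Delta}\Big\}.$$
Stop if $p>1$.
4. Return $\hat q=q_+$ with probability $p$, and $\hat q=q_-$ otherwise.

The prediction interval is $\mathcal C_n(z)=[\hat\mu(z)-\hat q,\hat\mu(z)+\hat q]$.

**Theorem 2.** *Let $G\in\mathcal G(\mathcal H)$ and let $(U,Z)\sim P$ be a new independent subject.*

*(i) For all $n,K,\Delta,P$ and $\hat\mu$,*
$$\mathbb P(U\in\mathcal C_n(Z))\ge1-\alpha .$$

*(ii) Let $K=\lceil\log_2n\rceil$ and let $\Delta$ be the deterministic tolerance given in Proposition 1 below. If $F_R$ is continuous, then*
$$\mathbb P(U\in\mathcal C_n(Z))\le1-\alpha+C\,\frac{\mathrm{disc}_n\log^8n}{n}.$$
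*If $(P,\hat\mu)$ is $A$-regular, then*
$$\mathbb E|\mathcal C_n(Z)|\le2q^*+C\,\frac{\mathrm{disc}_n\log^8n}{n}.$$

**Remark 2.** Part (i) involves no unspecified constant and no knowledge of the discrepancy. A poor choice of $\Delta$ can only affect the length. Neither part requires a density for $Z$ or a positive probability of surviving to $\tau$.

### 4.2 The optimal length

A *procedure* maps the data, the predictor and a covariate $z$ to a measurable set $\mathcal C(z)\subset\mathbb R$, possibly at random. It is *valid* if $\mathbb P(U\in\mathcal C(Z))\ge1-\alpha$ for all $P$, all $\hat\mu$ and all $G\in\mathcal G(\mathcal H)$. With $|\cdot|$ denoting Lebesgue measure, the price of validity is
$$\Pi_n(\mathcal H)=\inf_{\mathcal C\text{ valid}}\ \sup\ \big\{\mathbb E|\mathcal C(Z)|-2q^*\big\},$$
where the supremum is over $A$-regular pairs $(P,\hat\mu)$ and $G\in\mathcal G(\mathcal H)$.

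**Theorem 3.** *There are $A_0=A_0(\alpha,\tau)$ and $n_0=n_0(\alpha,\tau,L)$ such that, for $A\ge A_0$, $n\ge n_0$ and every class $\mathcal H$ as in Section 2,*
$$\frac cn\max\Big\{1,\frac{\mathrm{disc}_n}{\log^6n}\Big\}\ \le\ \Pi_n(\mathcal H)\ \le\ C\,\frac{\mathrm{disc}_n\log^8n}{n}.$$
*Moreover, for fixed $\mathcal H$, we have $\Pi_n(\mathcal H)\to0$ if $\mathrm{disc}_n=o(n)$, and $\liminf_n\Pi_n(\mathcal H)>0$ otherwise.*

**Remark 3.** The lower bound allows sets of any shape, and so also applies to methods that discard $\hat\mu$. Its term $c/n$ is already present without censoring. The term involving the discrepancy uses the freedom of $v_u$ to vary with $u$, so submodels with a constrained time dependence may have a smaller price.

## 5 Variable importance

Let $\hat\mu^{(-k)}$ be a predictor trained on the same independent data without the $k$th variable. Put
$$\Phi_k(u,z)=\mathbf 1\{|u-\hat\mu^{(-k)}(z)|\ge|u-\hat\mu(z)|\},\qquad p_k=\mathbb E[\Phi_k(U,Z)\mid U<\tau],$$
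assuming $\mathbb P(U<\tau)>0$. When $T^*$ has no atom at $\tau$, the hypothesis $H_0:p_k\le1/2$ is the one tested by Cwiling et al. (2023). The loss
$$y(u,z)=\tfrac12+\big(\Phi_k(u,z)-\tfrac12\big)\mathbf 1\{u<\tau\}$$
satisfies $\theta-\frac12=(p_k-\frac12)\mathbb P(U<\tau)$. Theorem 1 therefore gives a test under covariate-dependent censoring.

**Corollary 1.** *Apply Algorithm 1 to this loss, and reject $H_0$ when $\hat\theta-\hat B-\zeta(\log(2/\alpha))>1/2$. For every $P$, every $G\in\mathcal G(\mathcal H)$ and every sample size, the level is at most $\alpha$. With $K$ and $N$ as at the end of Theorem 1, the power tends to one whenever*
$$\big(p_k-\tfrac12\big)\mathbb P(U<\tau)\ \gg\ \frac{\log n}{\sqrt n}+\frac{\mathrm{disc}_n\log^7n}{n}.$$

Wolock et al. (2023) give asymptotic inference under covariate-dependent censoring for a different, population-level notion of importance.

## 6 Examples

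We take $\mathcal Z=[0,1]^d$ with $d$ fixed. All entries are up to logarithmic factors and constants depending on the class.

| Model for $v_u$ | $\mathrm{disc}_n$ | Price $\Pi_n$ |
|---|---|---|
| Generated by Cox or Aalen models with bounded coefficients and baseline hazard | $1$ | $n^{-1}$ |
| Averages of trees with a bounded number of leaves | $1$ | $n^{-1}$ |
| Monotone functions of a linear index, $d\ge2$ | $n^{1/2-1/(2d)}$ | $n^{-1/2-1/(2d)}$ |
| Nonnegative functions in an $s$-Hölder ball | $n^{\max(0,1-s/d)}$ | $n^{-\min(1,s/d)}$ |
| All measurable functions with values in $[0,L]$ | $n$ | $1$ |

For the first row, suppose that every $f\in\mathcal H$ is uniformly within $1/n$ of a linear space of dimension $r$. Given at most $n$ points, take a vertex of the polytope of vectors with entries in $[-1,1]$ that annihilate this space. At most $r$ of its entries differ from $\pm1$, and rounding them gives $\mathrm{disc}_n\le1+rL$. In the Cox and Aalen models, the functions $v_u$ are entire and uniformly bounded on every complex polydisc. Taylor polynomials thus give $r=O(\log^dn)$.

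The second row follows from the polylogarithmic discrepancy of boxes (see Nikolov, 2017). In the third row, the index and the link may vary with time. The class contains $L$ times the indicators of half-spaces and consists of mixtures of these. The discrepancy of half-spaces has order $n^{1/2-1/(2d)}$ (Alexander, 1990; Matoušek, 1995). The fourth row follows from Lemma 3 below, since a Hölder ball has fat-shattering dimension of order $\varepsilon^{-d/s}$. In the last row, $\mathrm{disc}_n\ge Ln/2$.

Thus unknown Hölder censoring has the same price as no censoring, up to logarithmic factors, exactly when $s\ge d$. Under conditional independence and bounded weights alone, the price does not tend to zero.

## 7 Conclusion

Finite-sample coverage is compatible with an unknown, covariate-dependent censoring law. In the models (1), and for regular residuals, its minimax cost in length is the discrepancy divided by $n$, up to logarithmic factors. For several standard models this is nearly the cost $1/n$ incurred with complete data.

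The method requires a correct class $\mathcal H$, and Theorem 3 shows that some restriction of this kind is necessary. The coverage is marginal. Algorithm 2 uses many folds and conservative constants, so it will return the trivial interval at moderate sample sizes, and its convex programs can be expensive for rich classes. A version suited to such sample sizes, and the exact powers of the logarithm, remain open.

## 8 Technical proofs

### 8.1 Proofs for Section 3

Let $\bar{\mathcal H}$ be the convex hull of $\mathcal H$ and let $\mathcal K=\bar{\mathcal H}-\bar{\mathcal H}$. The class $\mathcal K$ is convex, symmetric, bounded by $L$, and contains $\mathcal H$.

Points $z_1,\dots,z_p$ are *$\varepsilon$-shattered* if there are levels $r_j$ such that, for each $\sigma\in\{-1,1\}^p$, some $f_\sigma\in\bar{\mathcal H}$ satisfies $\sigma_j(f_\sigma(z_j)-r_j)\ge\varepsilon$ for all $j$. The supremum $\varphi(\varepsilon)$ of such $p$ is the fat-shattering dimension. Set
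$$\varphi_n=\varphi\wedge n,\qquad\Gamma_n=\sup_{\varepsilon>0}\varepsilon\varphi_n(\varepsilon).$$
On a shattered set, $\sum_j\sigma_j(f_\sigma-f_{-\sigma})(z_j)\ge2p\varepsilon$ for every $\sigma$. Since $0\in\mathcal H$, a single point can be shattered at any scale below $L/2$. Hence
$$L/2\le\Gamma_n\le\mathrm{disc}_n.\tag{3}$$

We use the covering theorem of Alon et al. (1997), in the form of Anthony and Bartlett (1999, Theorem 12.8). Consider a class of $[0,L]$-valued functions on $m$ points whose largest $\rho/4$-shattered subset has size $p\ge1$. It has a $\rho$-cover in supremum norm of size at most $2(4mL^2/\rho^2)^{p\log_2(4eLm/(p\rho))}$. If $p=0$, one ball suffices. Consequently, on any set of at most $n$ points and for $\rho\ge1/(16n^2)$, the class $\mathcal K$ has a $\rho$-cover $\mathcal N_\rho$ with
$$\log|\mathcal N_\rho|\le C\big(1+\varphi_n(\rho/8)\big)\log^2n.\tag{4}$$

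For a sufficiently large constant $C_0$, define
$$\Psi(\eta,N)=1+\int_{[1/n,L]}\min\Big\{N,\ C_0\,\eta^{-1}\big(1+\varphi_n(\eta\varepsilon/80)\big)\log^2n\Big\}\,d\varepsilon .$$
Since $\varphi_n(\varepsilon)\le\Gamma_n/\varepsilon$, for $\eta\le1$ we have
$$\Psi(\eta,N)\le C\eta^{-2}\Gamma_n\log^3n.\tag{5}$$

**Lemma 1.** *Let $2N\le n$ and $1/(2n)\le\eta\le1$. Take $N$ pairs of points, allowing dummy points at which all functions vanish. Independently for each pair, put a uniformly chosen member in a list $I$ and the other in a list $J$. With probability at least $1-n^{-5}$, the following holds. For every $M$ and every $a\in[-M,M]^I$ there is $\gamma\in\mathbb R^J$, vanishing at dummy points, such that*
$$\|\gamma\|_\infty\le(1+\eta)^2M,\qquad\|\gamma\|_1\le(1+\eta)\|a\|_1,$$
$$\sup_{f\in\mathcal K}\Big|\sum_Ia_if(z_i)-\sum_J\gamma_jf(z_j)\Big|\le M\,\Psi(\eta,N).$$

*Proof.* For a fixed subset $S$ of the $2N$ indices, let $D_S=|I\cap S|-(1+\eta)|J\cap S|$. A pair with exactly one member in $S$ contributes $1$ or $-(1+\eta)$ with equal probabilities. Other pairs contribute at most $0$. For $s=\eta/3$,
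$$\tfrac12\big(e^s+e^{-s(1+\eta)}\big)=e^{-s\eta/2}\cosh\big(s(1+\eta/2)\big)\le e^{-s\eta/2+9s^2/8}\le1 .$$
Thus $\mathbb P(D_S>x)\le e^{-\eta x/3}$.

Consider the levels $\varepsilon'=(1+\eta/4)^l/n\le L$, $l\ge0$. There are at most $Cn\log n$ of them. For each level, put $\rho=\eta\varepsilon'/8$ and consider the sets $S=\{|\tilde f|>\varepsilon'-\rho\}$ with $\tilde f\in\mathcal N_\rho$. If $\varepsilon'\le\varepsilon<(1+\eta/4)\varepsilon'$ and $\tilde f$ is within $\rho$ of $f$, then
$$\{|f|>\varepsilon\}\subset S\subset\{(1+\eta)|f|>\varepsilon\}.$$
By (4) and a union bound, with probability at least $1-n^{-5}$,
$$\#\{i\in I:|f(z_i)|>\varepsilon\}-(1+\eta)\,\#\{j\in J:(1+\eta)|f(z_j)|>\varepsilon\}$$
is at most the integrand defining $\Psi$, for all $f\in\mathcal K$ and $\varepsilon\in[1/n,L]$. Integrate over $\varepsilon\ge s$. The levels below $1/n$ contribute at most $1$, so for all $s\ge0$,
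$$\sum_I(|f(z_i)|-s)_+\le(1+\eta)\sum_J\big((1+\eta)|f(z_j)|-s\big)_++\Psi(\eta,N).\tag{6}$$

Let $\mathcal S$ be the set of $\gamma$ satisfying the two norm constraints. By linear programming duality,
$$\max_{\gamma\in\mathcal S}\sum_J\gamma_jf(z_j)=\min_{s\ge0}\Big\{s\|a\|_1+(1+\eta)M\sum_J\big((1+\eta)|f(z_j)|-s\big)_+\Big\}.$$
Also, $\sum_Ia_if(z_i)\le s\|a\|_1+M\sum_I(|f(z_i)|-s)_+$ for every $s\ge0$. Together with (6), this gives
$$\sup_{f\in\mathcal K}\min_{\gamma\in\mathcal S}\Big\{\sum_Ia_if(z_i)-\sum_J\gamma_jf(z_j)\Big\}\le M\,\Psi(\eta,N).$$
The minimax theorem exchanges the supremum and the minimum, and the symmetry of $\mathcal K$ gives the absolute value. Coefficients at dummy points can be set to zero. ∎

**Lemma 2.** *Let $K\le\lceil\log_2n\rceil$ and $(K+1)N\le n$. For a sufficiently large constant $C_1$, put*
$$b=C_1\Big(\frac KN\,\Psi\big(\tfrac1{2K},N\big)+2^{-K}\Big).\tag{7}$$
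*Then, for every loss, $\mathbb E\hat B\le b$ and $\mathbb P(\hat B>b)\le C4^{-K}$.*

*Proof.* Pair the subjects of $\mathcal I_{k-1}$ with those of $\mathcal I_k$ and condition on the unordered pairs. At time $t$, replace subjects who are not at risk by dummy points. At most $2N+1$ configurations arise as $t$ varies. Lemma 1 holds simultaneously for all coefficient vectors, so it applies to the data-dependent $a_i$, with $M=(1+\eta)^{2k-2}\le e$. Outside an event of probability at most $3n^{-4}$, we obtain $e_k(t)\le e\Psi(\eta,N)$ for all $k$ and $t$. We always have $e_k(t)\le eLN$, since $\gamma=0$ is feasible. This controls the first term of $\hat B$ in probability and in expectation.

For the second term, let $h_k(t)=\mathbb E\sum_{i\in\mathcal I_k}|a_i|\mathbf 1\{X_i\ge t\}$. Condition on the earlier folds and on the pairs $(U_j,Z_j)$ of fold $k$. The coefficients $\gamma_j(t)$ are then predictable, because they depend on the censoring in fold $k$ only through its risk set at $t$. The censoring hazard is at most $L$, so the $\ell^1$ constraint gives
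$$h_k(t)\le L\int_t^\tau\mathbb E\sum_j|\gamma_j(u)|\,du\le2L\int_t^\tau h_{k-1}(u)\,du .$$
As $h_0\le N$, it follows that
$$\frac1N\,\mathbb E\sum_{i\in\mathcal I_K}|a_i|\le\frac{(2L\tau)^K}{K!}\le C8^{-K}.$$
Markov's inequality at level $2^{-K}$ completes the proof. ∎

*Proof of Theorem 1.* Let $S_k=\sum_{i\in\mathcal I_k}a_iw(X_i\mid Z_i)$. By (1),
$$S_k=\sum_{i\in\mathcal I_k}a_i+\int_0^\tau\sum_{i\in\mathcal I_k:X_i\ge t}a_iv_t(Z_i)\,dt.\tag{8}$$
For $k\ge1$, $S_k$ is also the sum over $j$ of the integrals of $\gamma_j(t)w(t\mid Z_j)$ against the censoring counting processes. These have intensities $\mathbf 1\{X_j\ge t\}v_t(Z_j)/w(t\mid Z_j)$. Hence
$$M_k=S_k-\int_0^\tau\sum_{j\in\mathcal I_k:X_j\ge t}\gamma_j(t)v_t(Z_j)\,dt$$
is the terminal value of a mean-zero martingale, conditionally on the earlier folds. Since $v_t\in\mathcal H$, equation (8) gives
$$\Big|S_{k-1}-\sum_{i\in\mathcal I_{k-1}}a_i-(S_k-M_k)\Big|\le\int_0^\tau e_k(t)\,dt,\qquad\Big|S_K-\sum_{i\in\mathcal I_K}a_i\Big|\le L\tau\sum_{i\in\mathcal I_K}|a_i| .$$
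Summing these relations proves (2) with
$$\xi=\frac1N\Big(S_0-N\theta+\sum_{k=1}^KM_k\Big).$$

The terms of $S_0$ are i.i.d., lie in $[0,W]$ and have mean $\theta$. Revealing the folds in order makes $N\xi$ the terminal value of a mean-zero martingale with jumps at most $eW\le3W$. A subject in a fold $k\ge1$ contributes at most $e^2\int_0^\tau wv\,dt\le e^2W^2/2$ to the predictable variation. The total is therefore at most $V=4W^2(K+1)N$, which bounds the variance.

Bernstein's inequality for martingales (see Shorack and Wellner, 1986, Appendix B) states that a martingale started at $0$, with jumps at most $J$ and predictable variation at most $V$, exceeds $\sqrt{2Vx}+2Jx/3$ in absolute value with probability at most $2e^{-x}$. This is the required tail bound. The last assertion follows from Lemma 2, (3) and (5). ∎

### 8.2 Proofs for Section 4.1

*Proof of Theorem 2(i).* Since $m(\tau)=0$, stopping causes no miscoverage. Suppose that Step 1 does not stop. Let $\Omega_0$ be the event that $|\xi|\le\Delta$ in all the applications of Algorithm 1 in Step 2. Its complement has probability at most $n^{-3}$.

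Condition on the first two batches, on $\Omega_0$, and suppose that Step 2 does not stop. By (2),
$$m(q_+)\in[\alpha'-20\Delta,\alpha'-10\Delta],\qquad m(q_-)\in[\alpha'+10\Delta,\alpha'+20\Delta].\tag{9}$$
Thus $\kappa=\{m(q_-)-m(q_+)\}/(40\Delta)$ lies in $[1/2,1]$.

Let $\ell(p)=p\,m(q_+)+(1-p)m(q_-)$, a decreasing affine function. Let $m_k$ be the value of $\ell(p)$ after $k$ updates, or $0$ if the algorithm has stopped. Write $\hat\theta_k,\hat B_k,\xi_k$ for the quantities in update $k$, with $\xi_k=\hat B_k=0$ if that update is not performed. Before truncation, update $k$ produces a value $\tilde p$ with
$$\ell(\tilde p)=(1-\kappa)m_{k-1}+\kappa(\alpha'-\chi_k),\qquad\chi_k:=\hat\theta_k+\hat B_k-m_{k-1}\in[\xi_k,\xi_k+2\hat B_k].\tag{10}$$
Whether $\tilde p$ is kept, is raised to $0$, or causes a stop, we have $m_k\le\ell(\tilde p)_+$. Therefore
$$m_k\le(1-\kappa)m_{k-1}+\kappa(\alpha'-\xi_k)+(\xi_k-\alpha')_+,$$
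and this inequality remains true after a stop.

Each update uses a new batch, so $\xi_k$ has conditional mean zero. Since $\mathbb E\xi_k^2\le\zeta_n^2\le1$ and $\zeta_n\le\alpha'$, the Cauchy–Schwarz inequality gives
$$\mathbb E(\xi_k-\alpha')_+\le\mathbb E\big[|\xi_k|\mathbf 1\{|\xi_k|>\zeta_n\}\big]\le n^{-2}.\tag{11}$$
As $m_0\le\alpha'$, induction yields $\mathbb Em_K\le\alpha'+Kn^{-2}$. The total miscoverage is at most $\alpha'+n^{-1}+n^{-3}\le\alpha$. ∎

**Proposition 1.** *Let $1\le K\le\lceil\log_2n\rceil$ and $N\ge1$. Take $\Delta=\zeta_n+b$, with $b$ as in (7). If $F_R$ is continuous, then*
$$0\le\alpha-\mathbb Em(\hat q)\le C(b+\zeta_n^2),\qquad\mathbb E(m(\hat q)-\alpha)^2\le C(b+\zeta_n^2).$$
*If $(P,\hat\mu)$ is $A$-regular, then $\mathbb E\hat q-q^*\le C(b+\zeta_n^2)$.*

*Proof.* Note that $b\ge2^{-K}\ge1/(2n)$. We may assume $16\Delta\le\min(\alpha',1-\alpha')$. Otherwise $b+\zeta_n^2\ge c$ and the upper bounds are trivial.

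The variable $m(R)$ is uniform, and a subject is complete with conditional probability at least $1/W$. Except with probability $2e^{-2N\Delta/W}\le n^{-4}$, the set $\mathcal Q$ therefore contains two points whose miscoverages are within $\Delta$ of $\alpha'\mp15\Delta$. They meet the requirements of Step 2 if $\Omega_0$ holds and their two values of $\hat B$ are at most $b$. By Lemma 2, with probability at least $1-C4^{-K}$, the event $\Omega_0$ holds and Step 2 does not stop. Condition on such an outcome of the first two batches.

Call update $k$ *good* if $|\xi_k|\le\Delta$ and $\hat B_k\le\Delta$. All updates are good with probability at least $1-CK4^{-K}\ge1-C2^{-K}$. In a good update, $\chi_k\in[-\Delta,3\Delta]$. By (9) and (10), $\ell(\tilde p)$ then lies between $m(q_+)$ and $m(q_-)$, so there is neither truncation nor stopping. If the first $k$ updates are good, then
$$m_k\ge(1-\kappa)m_{k-1}+\kappa(\alpha'-\xi_k-2\hat B_k).$$
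Otherwise the right-hand side exceeds $m_k$ by at most $1+|\xi_k|$. Using (11) and Lemma 2,
$$\alpha'-\mathbb Em_k\le(1-\kappa)(\alpha'-\mathbb Em_{k-1})+2\kappa b+C2^{-K}.$$
Since $\kappa\ge1/2$, we obtain $\alpha'-\mathbb Em_K\le Cb$. Together with Theorem 2(i), this proves the first assertion. The second follows because $|m(\hat q)-\alpha|\le20\Delta+2/n$ outside an event of probability $C2^{-K}$.

Under $A$-regularity, for all $q\in[0,\tau]$,
$$q-q^*\le\frac{\alpha-m(q)}{F_R'(q^*)}+C(\alpha-m(q))^2 .$$
For $|q-q^*|\le1/A$, this follows from Taylor's formula and $|\alpha-m(q)|\ge|q-q^*|/A$. Elsewhere it follows from $|\alpha-m(q)|\ge A^{-2}$. Taking expectations at $q=\hat q$ proves the last assertion. ∎

*Proof of Theorem 2(ii).* The bounds are trivial for bounded $n$. For large $n$ and $K=\lceil\log_2n\rceil$, we have $N\ge cn/\log^2n$. Thus $\zeta_n^2\le C\log^4n/n$ and, by (5), $b\le C\Gamma_n\log^8n/n$. Apply Proposition 1 and (3). ∎

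### 8.3 Proofs for Section 4.2

We first show that a large discrepancy forces a large shattered set. Related links, between discrepancy and volume and between volume and shattering, appear in Dadush et al. (2018) and Rudelson and Vershynin (2006). Here Lemma 1 gives a direct proof by iterated fractional coloring.

**Lemma 3.** $\Gamma_n\le\mathrm{disc}_n\le C\Gamma_n\log^4n$.

*Proof.* The first inequality is (3). Fix at most $n$ points and write $\|x\|_{\mathcal H}=\sup_{f\in\mathcal H}|\sum_ix_if(z_i)|$.

Every nonempty set $S$ of indices supports a vector $x$ such that $\|x\|_\infty\le1$, at least $|S|/3$ entries equal $1/4$, and
$$\|x\|_{\mathcal H}\le E:=C\Gamma_n\log^3n.$$
This is immediate if $|S|=1$. Otherwise form $\lfloor|S|/2\rfloor$ pairs, apply Lemma 1 with $\eta=1$ and $a\equiv1$, and take $x=1/4$ on $I$ and $x=-\gamma/4$ on $J$.

Start with the vector $u=0$. Put $s_i=1-|u_i|$ and call $i$ active if $s_i>1/n$. In one round, divide the active indices into the sets
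$$S_l=\{i\text{ active}:2^{-l-1}<s_i\le2^{-l}\},\qquad l\ge0.$$
On each nonempty $S_l$, add $\pm2^{-l-1}x$ to $u$, where $x$ is the vector above. The vector $u$ stays in the cube, and $\|u\|_{\mathcal H}$ increases by at most $E$ over the round.

Let $r_i=2^{-l-1}|x_i|/s_i\le1$. Averaged over the two signs, the new value of $\sqrt{s_i}$ is at most
$$\tfrac12\sqrt{s_i}\big(\sqrt{1+r_i}+\sqrt{1-r_i}\big)\le\sqrt{s_i}\,(1-r_i^2/8).$$
On at least a third of $S_l$ we have $r_i\ge1/8$, and the $s_i$ within $S_l$ differ by a factor of at most two. The signs can therefore be chosen so that $\sum_{i\text{ active}}\sqrt{s_i}$ is multiplied by at most $1-c$ in every round. This sum starts at no more than $n$, and it exceeds $n^{-1/2}$ while an index is active. After $C\log n$ rounds none is active. Rounding $u$ to a sign vector then costs at most $L$. ∎

From now on we rescale time so that $\tau=1$, take $\hat\mu\equiv1/2$, and intersect all prediction sets with $[0,1]$. Fix a valid procedure and let $\Pi$ be its worst-case excess length. We take $A_0$ large enough for the distributions below to be $A$-regular.

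**Lemma 4.** $\Pi\ge c/n$.

*Proof.* Take a constant covariate and no censoring. Let $U$ have density
$$g_\beta(u)=1+\beta(1-4|u-1/2|),\qquad u\in[0,1],\quad\beta\in[1/4,1/2].$$
The oracle interval $\mathcal C_\beta$ is a level set $\{g_\beta\ge g^*\}$ with $g^*\in[1/2,3/2]$. For every measurable $\mathcal C\subset[0,1]$,
$$g^*(|\mathcal C|-|\mathcal C_\beta|)=\int_{\mathcal C}g_\beta-(1-\alpha)+\int_{\mathcal C\triangle\mathcal C_\beta}|g_\beta-g^*| .$$
Since $|g_\beta'|\ge1$ on each side of $1/2$, the last integral is at least $|\mathcal C\triangle\mathcal C_\beta|^2/8$. Validity implies $\Pi\ge c\,\mathbb E_\beta|\mathcal C\triangle\mathcal C_\beta|^2$.

Here $F_R(q)=2q+2\beta q(1-2q)$ on $[0,1/2]$. Take two parameters whose distance is a small multiple of $n^{-1/2}$. Their oracle intervals differ in length by at least $cn^{-1/2}$, while their samples are within total variation distance $1/2$. Le Cam's two-point argument gives the result. ∎

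**Lemma 5.** *Let $v_u=f\,\mathbf 1\{u\le1/4\}$ with $f\in\bar{\mathcal H}$. Under this censoring law the procedure still has coverage at least $1-\alpha$, and its excess length is at most $\Pi$ for $A$-regular pairs.*

*Proof.* Write $f$ as a finite convex combination of members of $\mathcal H$. On $[0,1/4]$, let $v_u^{(l)}$ cycle through these members with period $1/l$, spending the corresponding proportion of each period at each member. Set it to zero afterwards. This defines a law in $\mathcal G(\mathcal H)$.

For fixed $z$, we have $w^{(l)}\to w$ uniformly, and the bounded censoring densities $v^{(l)}/(w^{(l)})^2$ converge weak-* to $v/w^2$. Products of these densities in separate variables also converge weak-*, because product functions span a dense subspace of $L^1$. Conditionally on all the $(U_i,Z_i)$, the expectation of every bounded measurable function of the data therefore converges. By dominated convergence, so do the coverage and the expected length. ∎

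The next construction combines a parametrization in the style of Robins et al. (2009) with moment matching (see Wu and Yang, 2016). Zeng et al. (2024) use moment matching for treatment effects with many strata.

**Lemma 6.** *Suppose that $p\ge2$ points are $\varepsilon$-shattered. For integers $J\ge1$ and $M\ge\max(n,p,8J^2)$,*
$$\Pi\ge c\,\frac{p\varepsilon}{MJ^2}-p\sum_{l>J}\frac{(8n/M)^l}{l!}-2e^{-cn}.$$

*Proof.* **Step 1: event time distributions.** Let $\alpha_0=\min(\alpha,1-\alpha)/4$. Partition $[1/4,3/4]$ into three sets symmetric about $1/2$: a central interval $I_1$ of length $\alpha_0/4$, an adjacent layer $I_2$ of total length $3\alpha_0/4$, and the remainder $I_3$. Given $Z=z$, let $U$ be uniform within each set, with respective masses
$$1-3\alpha_0-\pi(z),\qquad3\alpha_0,\qquad\pi(z),\qquad\text{where }\pi(z)\in[\alpha-2\alpha_0,\alpha-\alpha_0].$$
The density is at least $4$ on $I_1$, equal to $4$ on $I_2$, and at most $4$ elsewhere. The oracle interval has length
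$$2q^*=|I_1|+\tfrac14\big(\mathbb E\pi(Z)+3\alpha_0-\alpha\big),\tag{12}$$
and $F_R'=8$ at distances less than $\alpha_0/8$ from $q^*$. Every set $\mathcal C$ satisfies
$$\mathbb P(U\in\mathcal C\mid Z=z)\le1-3\alpha_0-\pi(z)+4(|\mathcal C|-|I_1|).$$
Hence, for these distributions, coverage $1-\alpha$ forces
$$\mathbb E|\mathcal C(Z)|\ge2q^*.\tag{13}$$

**Step 2: two priors.** Label the shattered points $z_0,\dots,z_{p-1}$, with levels $r_j$. The convex hull of the vectors $(f_\sigma(z_j))_j$ contains the cube $r+[-\varepsilon,\varepsilon]^p$, since its support function dominates that of the cube.

Markov's polynomial inequality states that $|Q'(0)|\le2J^2\sup_{[0,1]}|Q|$ for polynomials of degree at most $J$. Thus the uniform distance on $[0,1]$ from $x$ to the span of $x^2,\dots,x^J$ is at least $1/(2J^2)$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,1]$ such that $|\nu|$ is a probability measure and
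$$\int x\,d\nu\ge\frac1{2J^2},\qquad\int x^l\,d\nu=0\quad(2\le l\le J).$$
Let $s=d\nu/d|\nu|\in\{-1,1\}$.

For $1\le j<p$, independently draw $x_j\sim|\nu|$ and a uniform sign $\sigma_j$. Under the prior labelled $\pm$, set $\sigma_j'=\pm\sigma_js(x_j)$. Put $\sigma_0=\sigma_0'=0$. For a small constant $c_0\le1$, define the model as follows.

- The covariate has masses proportional to $1$ at $z_0$ and $x_j/M$ at $z_j$. The normalizing constant is $S=1+\sum_jx_j/M\in[1,2]$.
- Censoring is as in Lemma 5, with $f(z_j)=r_j+c_0\varepsilon\sigma_j$. From time $1/4$ onwards, the weight is $w_j=w_j^0+c_0\varepsilon\sigma_j/4$, where $w_j^0=1+r_j/4$.
- The mass of $I_3$ is $\pi(z_j)=\bar\pi\,(1+c_0\sigma_j')\,w_j/w_j^0$, where $\bar\pi=\alpha-3\alpha_0/2$.

As $\varepsilon\le L/2$, the values $\pi(z_j)$ lie in the range required in Step 1 if $c_0$ is small enough.

**Step 3: the oracle lengths differ.** Given the $x_j$, only the term in $\sigma_j\sigma_j'=\pm s(x_j)$ has different means under the two priors. The difference between the prior means of $\mathbb E\pi(Z)$ is therefore
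$$\sum_{j\ge1}\frac{\bar\pi c_0^2\varepsilon}{2w_j^0M}\,\mathbb E\frac{x_js(x_j)}S .$$
Removing $x_j/M$ from $S$ changes $1/S$ by at most $1/M$ and makes it independent of $x_j$. Each expectation is thus at least $1/(4J^2)-1/M\ge1/(8J^2)$. By (12),
$$\mathbb E_+[2q^*]-\mathbb E_-[2q^*]\ge c\,\frac{p\varepsilon}{MJ^2}.\tag{14}$$

**Step 4: the data are nearly indistinguishable.** Consider one observation at $z_j$. Its censored part depends only on $\sigma_j$. It is complete and falls in $I_3$ with probability
$$\pi(z_j)/w_j=\bar\pi(1+c_0\sigma'_j)/w_j^0,$$
which depends only on $\sigma_j'$. The corresponding probabilities for $I_2$ and $I_1$ are $3\alpha_0/w_j$ and $(1-3\alpha_0)/w_j-\pi(z_j)/w_j$. The law $Q_{\sigma_j,\sigma_j'}$ of this observation is consequently a function of $\sigma_j$ plus a function of $\sigma_j'$.

Expand $Q_{\sigma,\sigma'}^{\otimes k}$ in the basis $1,\sigma,\sigma',\sigma\sigma'$. The coefficient $D_k$ of $\sigma\sigma'$ is a signed measure of total variation norm at most one, and $D_0=D_1=0$.

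Now draw a Poisson number of observations with mean $4nS$. Given $x_j$, the count at $z_j$ is Poisson with mean $\lambda x_j$, where $\lambda=4n/M$. Under either prior, the data at different points are independent, and those at $z_0$ have a fixed law. On outcomes with $k$ observations at $z_j$, the two mixtures differ by
$$2D_k\,\frac{\lambda^k}{k!}\int x^ke^{-\lambda x}\,d\nu(x).$$
Expand the exponential and use the vanishing moments of $\nu$. The total variation distance at $z_j$ is at most
$$\sum_{k\ge2,\ i\ge0,\ k+i>J}\frac{\lambda^{k+i}}{k!\,i!}\le\sum_{l>J}\frac{(2\lambda)^l}{l!}.$$
Except with probability $e^{-cn}$, the Poisson sample has at least $n+1$ observations. In random order, they supply $n$ observations and a test covariate. The two mixture laws of these inputs are therefore within total variation distance
$$\delta=p\sum_{l>J}\frac{(8n/M)^l}{l!}+2e^{-cn}.$$

Finally, $|\mathcal C(Z)|\le1$. By Lemma 5 and (13),
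$$\mathbb E_-[2q^*]+\Pi\ \ge\ \mathbb E_-|\mathcal C(Z)|\ \ge\ \mathbb E_+|\mathcal C(Z)|-\delta\ \ge\ \mathbb E_+[2q^*]-\delta .$$
Combining this with (14) proves the lemma. ∎

*Proof of Theorem 3.* The upper bound is Theorem 2, and the bound $c/n$ is Lemma 4.

We next show that $\Pi\ge c\Gamma_n/(n\log^2n)$ for large $n$. If $\Gamma_n\le2L$, this follows from Lemma 4. Otherwise choose an $\varepsilon$-shattered set of size $p\le n$ with $p\varepsilon\ge\Gamma_n/2>L$. Since $\varepsilon\le L/2$, we have $p\ge2$. Apply Lemma 6 with $M=n$ and $J=\lceil\log n\rceil$. Its two error terms decay faster than any power of $n$, which proves the claim. Lemma 3 then gives $\Pi\ge c\,\mathrm{disc}_n/(n\log^6n)$.

For the last assertion, fix $\mathcal H$. We have $\mathrm{disc}_n=o(n)$ if and only if $\varphi(\varepsilon)<\infty$ for every $\varepsilon>0$. Necessity follows from (3). For sufficiency, random signs, Hoeffding's inequality and (4) give $\mathrm{disc}_n\le\rho n+o(n)$ for each fixed $\rho>0$.

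Suppose that $\varphi$ is finite everywhere, and fix $K$. Then $N$ is proportional to $n$, so $\zeta_n\to0$, and dominated convergence gives $\Psi(1/(2K),N)/N\to0$. Proposition 1 yields $\limsup_n\Pi_n(\mathcal H)\le C2^{-K}$. Since $K$ is arbitrary, $\Pi_n(\mathcal H)\to0$.

Suppose instead that $\varphi(\varepsilon)=\infty$ for some $\varepsilon>0$. Lemma 6 with $p=M=n^3$ and $J=1$ gives $\Pi_n(\mathcal H)\ge c\varepsilon-O(1/n)$. ∎
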